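# A short proof that marginalization over incomplete auxiliaries dominates the missing-at-random functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting under missingness at random (MAR) can give the wrong conditional mean $E[Y\mid X]$ when data are missing not at random (MNAR). Mathur, Seaman, Zhang, McGrath and Shpitser proposed an alternative functional, $\mu_{\rm MIA}$. Under regularity assumptions and outside specified edge cases, they showed that it is correct for strictly more MNAR distributions than the MAR functional $\mu_{\rm MAR}$ in two settings: when $Y$ is the only incomplete analysis variable, and when every auxiliary variable is incomplete.

We give a shorter, self-contained proof. Correctness of $\mu_{\rm MAR}$ forces two conditional independences, and one use of iterated expectations finishes the comparison. The original construction of paths in a graph is not needed. We also verify strictness for every design in which it can hold.

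## 1. Introduction

Analyses of incomplete data commonly assume missingness at random (MAR) [1,2]. To make this assumption more plausible, the *analysis variables*, which define the estimand, are often supplemented with *auxiliary variables*. These may have missing values of their own, and the data may remain missing not at random (MNAR). One would then like a functional that is correct whenever the MAR functional is, and sometimes when it is not.

Mathur et al. [3] proposed such a functional for a conditional mean and named it marginalization over incomplete auxiliaries (MIA). Their main result, Theorem 5, states that MIA dominates the MAR functional over a class of MNAR distributions in two cases. In the first, the outcome is the only incomplete analysis variable. In the second, no auxiliary variable is complete.

Their proof is the only one we know. It passes through four other theorems, a proposition and six lemmas. It gives sufficient conditions for MIA, using a partition of the auxiliaries according to their association with missingness, and shows that a failure of either condition makes the MAR functional incorrect. The hardest part is an eight-step lemma that splices two paths in a directed acyclic graph (DAG), examines their colliders, and builds a conditioning set that leaves the spliced path open.

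This paper makes two contributions. First, we show that the sufficient conditions, the partition and the paths can all be omitted. If the outcome is independent of missingness given the predictors and auxiliaries, then MIA is just the conditional mean among individuals whose predictors and auxiliaries are observed. If the same independence holds given the predictors alone, this is the target. When all auxiliaries are incomplete and the MAR functional is correct, two missingness patterns supply these two independences: the pattern with nothing missing, and the pattern with exactly the auxiliaries missing.

Second, we prove strictness for arbitrary sets of variables, where [3] points to particular examples. Two degenerate designs must be excepted, because strictness is impossible in them.

Sections 2 and 3 give the assumptions and functionals, Section 4 states the results, and Section 5 relates them to earlier work. The Supplement, which follows the references, contains the proofs.

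## 2. Preliminaries

### 2.1. Notation

Let $Y$ be a real outcome, $X$ a set of predictors and $W$ a set of auxiliaries. Put $V:=X\cup\{Y\}$ and $L:=V\cup W$. Each variable takes at least two values. For $S\subseteq L$, write $S^+$ for its complete members, $S^-$ for its incomplete members, and $R(S)$ for the missingness indicators of $S^-$, with 1 meaning observed. A *design* specifies the variables, their ranges and which of them are incomplete.

Put $R:=R(L)$ and $R_{XW}:=1\{R(X\cup W)=\mathbf 1\}$. A *pattern* is a value $r$ of $R$, and $L_r$ is the set of variables observed under it. Thus $L_{\mathbf 1}=L$ and $L_{\mathbf 0}=L^+$. Define
$$
\pi_r:=p(R=r\mid L_r),\qquad \pi_{\rm MAR}:=1-\sum_{r\ne\mathbf 1}\pi_r,\qquad \Omega:=\frac{\pi_{\mathbf 1}}{\pi_{\rm MAR}}.
$$
Here $\pi_{\mathbf 1}$ is the true probability of being a complete case, and $\pi_{\rm MAR}$ is the expression for it that is valid under MAR [4].

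As in [3], conditional probabilities are treated as functions on the support of $L$. A function is *constant in $Z$* if changing only $Z$ does not change its value. For continuous variables, the support is the set where the density is positive, and identities hold almost everywhere.

### 2.2. Assumptions on the data-generating model

A sum of functions of $L$ has a *perfect cancellation* if the sum is constant in some variable while one of its terms is not. The following assumptions are those of [3].

**Assumption A0 (Regularity).**

(i) *Partial faithfulness.* There is a DAG on $L\cup R\cup U$, with $U$ a possibly empty set of latent variables, in which $A\perp\!\!\!\perp B\mid C$ is equivalent to d-separation of $A$ and $B$ by $C$, for all disjoint $A,B,C$ with $B,C\subseteq L\cup U$.

(ii) *Product support.* The support of $L$ is the product of the supports of its members.

(iii) *Well-defined functionals.* We have $\pi_{\rm MAR}>0$, and the expectations in Section 3 exist.

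(iv) *No perfect cancellations.* None of these sums has a perfect cancellation:

- (a) $\log p(R_j=r_j\mid S)+\log p(R_{-j}=r_{-j}\mid R_j=r_j,S)$, for any $S\subseteq L$, pattern $r$ and indicator $R_j$, where $R_{-j}$ denotes the other indicators;
- (b) $\sum_{r\ne\mathbf 1}\pi_r$;
- (c) $\log\pi_{\mathbf 1}+(-\log\pi_{\rm MAR})$, if $\pi_{\mathbf 1}\not\equiv\pi_{\rm MAR}$;
- (d) $\sum_{r\ne\mathbf 1}\{\pi_r-p(R=r\mid L)\}$, if $\pi_{\mathbf 1}\equiv\pi_{\rm MAR}$.

The four sums equal $\log p(R=r\mid S)$, $1-\pi_{\rm MAR}$, $\log\Omega$ and $\pi_{\mathbf 1}-\pi_{\rm MAR}$, respectively.

In [3], part (iv) is stated without a list of sums. Some list is needed, since $Y+(-Y)$ always cancels. Ours consists of the instances invoked in the original proof: (a) in its lemma on pattern regularity, (b) in its lemma on unblocked $Y$–$R$ paths, and (c) and (d) in its lemma on functional dependence of $\Omega$ and the accompanying footnote. No hypothesis has been added.

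**Assumption A1 (Positivity).** For every pattern $r$, we have $p(R=r\mid L)>0$ throughout the support.

**Assumption A2 (Restrictions on context-specific independence).** Let $Z\in L$, $R_j\in R$ and $C\subseteq(L\cup R)\setminus\{Z,R_j\}$. If $Z$ and $R_j$ are dependent given $C$, they are dependent at every supported value of $C$.

### 2.3. Missingness models

For $S\subseteq L$, MAR($S$) means that each probability $p(R(S)=r\mid S)$ depends only on the members of $S$ observed under $r$. Its negation is MNAR($S$). Directly from the definition,
$$
R\perp\!\!\!\perp S^-\mid S^+\quad\Longrightarrow\quad \text{MAR}(S). \tag{1}
$$
We use this for $S=V\cup W^+$ and for $S=L$. In both cases $S^+=L^+$.

## 3. The MAR and MIA functionals

The two functionals are
$$
\mu_{\rm MAR}:=\frac{E[\,1\{R=\mathbf 1\}\,Y/\pi_{\rm MAR}\mid X\,]}{E[\,1\{R=\mathbf 1\}/\pi_{\rm MAR}\mid X\,]},
\qquad
\mu_{\rm MIA}:=E\big[\,E[Y\mid X,W,R=\mathbf 1]\;\big|\;X,R_{XW}=1\big].
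$$
A functional is *correct* if it equals $E[Y\mid X]$. Conditioning on $L$ replaces $1\{R=\mathbf 1\}/\pi_{\rm MAR}$ by $\Omega$, so
$$
\mu_{\rm MAR}-E[Y\mid X]=\frac{\operatorname{Cov}(\Omega,Y\mid X)}{E[\Omega\mid X]}. \tag{2}
$$

In [3], correctness of $\mu_{\rm MAR}$ is phrased as the requirement that $1\{R=\mathbf 1\}\,q(X)(Y-E[Y\mid X])/\pi_{\rm MAR}$ have mean zero for every bounded $q$. This mean is $E[q(X)\operatorname{Cov}(\Omega,Y\mid X)]$. Taking $q$ to be the sign of the covariance shows that the two definitions agree.

Following [3], call a distribution an *edge case* if $\operatorname{Cov}(\Omega,Y\mid X)=0$ although $\Omega$ is not constant in $Y$.

## 4. Main results

### 4.1. A necessary condition for $\mu_{\rm MAR}$

**Proposition 1.** Suppose that A0 and A1 hold, that MNAR($V\cup W^+$) or MNAR($L$) holds, and that the distribution is not an edge case. If $\mu_{\rm MAR}$ is correct, then
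$$
Y\perp\!\!\!\perp R\mid Q\qquad\text{whenever}\qquad X^+\cup W^+\subseteq Q\subseteq X\cup W.
$$

### 4.2. An identity for $\mu_{\rm MIA}$

**Proposition 2.** Suppose that A1 holds. If $Y\perp\!\!\!\perp R\mid X\cup W$, then
$$
\mu_{\rm MIA}=E[Y\mid X,R_{XW}=1].
$$

### 4.3. Domination over MNAR distributions

One functional *dominates* another over a class if the members of the class for which it is correct form a strict superset of those for which the other is correct.

**Theorem 1** (Theorem 5 of [3], including its Theorem 2). Fix a design. Let $\mathcal P$ consist of the distributions that satisfy A0–A2 and MNAR($V\cup W^+$) and are not edge cases.

1. If $V^-=\{Y\}$, then $\mu_{\rm MAR}$ is incorrect throughout $\mathcal P$.
2. If $W=W^-$, then $\mu_{\rm MIA}$ is correct for every member of $\mathcal P$ for which $\mu_{\rm MAR}$ is correct.
3. Unless $V^-=\emptyset$ or $L^-=\{Y\}$, there is a member of $\mathcal P$ for which $\mu_{\rm MIA}$ is correct and $\mu_{\rm MAR}$ is not.

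Hence, apart from the two designs excepted in part 3, $\mu_{\rm MIA}$ dominates $\mu_{\rm MAR}$ over $\mathcal P$ whenever $V^-=\{Y\}$ or $W=W^-$.

The two exceptions are not listed in [3], but they are unavoidable. If $V^-=\emptyset$, then MAR($V\cup W^+$) always holds and $\mathcal P$ is empty. If $L^-=\{Y\}$, then $\pi_{\rm MAR}=p(R_Y=1\mid X,W)$, and both functionals equal $E[\,E[Y\mid X,W,R_Y=1]\mid X]$.

## 5. Discussion

### 5.1. Summary and implications

Parts 1 and 2 use Proposition 1 only at $Q=X\cup W^+$ and $Q=X\cup W$. The DAG enters once, to pass from independence of individual variables to independence of sets.

Assumption A2 is not used in these two parts. This is consistent with the context-specific counterexamples in Study 3 of [3], because those have a perfect cancellation in sum (a).

The proof also shows how restrictive correctness of $\mu_{\rm MAR}$ is. Within $\mathcal P$, when $W=W^-$, it forces $Y\perp\!\!\!\perp R\mid X$. The unweighted complete-case functional $E[Y\mid X,R=\mathbf 1]$ is then correct as well.

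### 5.2. Connections to previous literature

The MIA functional, the covariance criterion and the domination theorem are due to Mathur et al. [3]. So is the idea of tracing dependence on $Y$ through sums (a)–(d). Lemma S1 below is a version of their pattern regularity for sets of variables, and Proposition 1 is essentially the contrapositive of their lemma on unblocked $Y$–$R$ paths. Both are proved here in full. The simplification comes from combining Proposition 1 with Proposition 2, which removes the need for their Theorems 3 and 4 and for the splicing lemma.

Proposition 2 is the usual standardization identity [5], applied within the subpopulation $R_{XW}=1$. Little and Zhang [6] developed the related idea of assuming ignorability only within a subsample. Validity of complete-case regression under outcome-independent missingness is classical; see [7]. The hypothesis of (1) is the variable-level form of MAR used in graphical models [8], whose relation to MAR is studied in [9].

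### 5.3. Limitations

We retain the original exclusions of perfect cancellations and edge cases, and we do not prove that they are rare. They do remove some MNAR distributions. For example, the identity $\pi_{\mathbf 1}\equiv\pi_{\rm MAR}$ is the completion-invariant missingness of Morikawa, Kano and Sugasawa [10], which can hold under MNAR through a cancellation in sum (d).

Also, as in [3], $\mu_{\rm MAR}$ is built from the true probabilities $\pi_r$. We make no claim that it is the limit of a fitted MAR estimator under MNAR; see [9] on such limits.

# Supplement

## S1. Theoretical preliminaries

**Lemma S1 (One pattern suffices).** Assume A0 and A1, and let $B,C\subseteq L$ be disjoint. If $p(R=r\mid B,C)$ is a function of $C$ alone for some pattern $r$, then $R\perp\!\!\!\perp B\mid C$.

*Proof.* Fix $Z\in B$ and an indicator $R_j$. Averaging over the rest of $B$ shows that $p(R=r\mid Z,C)$ is constant in $Z$. Its logarithm is sum (a), so $p(R_j=r_j\mid Z,C)$ is constant in $Z$. Since $R_j$ is binary, $R_j\perp\!\!\!\perp Z\mid C$.

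By definition, two sets are d-separated when all pairs of their members are. Hence A0(i) gives $R\perp\!\!\!\perp B\mid C$. ∎

## S2. Proofs of theoretical results

### S2.1. Proposition 1: A necessary condition for $\mu_{\rm MAR}$

*Proof.* First, $\pi_{\mathbf 1}\not\equiv\pi_{\rm MAR}$. Otherwise sum (d) is zero, so its term $\pi_{\mathbf 0}-p(R=\mathbf 0\mid L)$ is constant in every variable, and hence constant by A0(ii). Then $p(R=\mathbf 0\mid L)$ is a function of $L^+$, and Lemma S1 gives $R\perp\!\!\!\perp L^-\mid L^+$. By (1), this contradicts either MNAR hypothesis.

Now let $\mu_{\rm MAR}$ be correct. By (2) and the exclusion of edge cases, $\Omega$ is constant in $Y$. By (c), so are $\pi_{\mathbf 1}$ and $\pi_{\rm MAR}$. By (b), so is every other $\pi_r$.

For $Q$ as in the statement, $\{Y\}\cup Q$ contains $L^+$, so it equals $L_r$ for some pattern $r$. Apply Lemma S1 to $\pi_r=p(R=r\mid Y,Q)$. ∎

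### S2.2. Proposition 2: An identity for $\mu_{\rm MIA}$

*Proof.* The independence gives $E[Y\mid X,W,R=\mathbf 1]=E[Y\mid X,W,R_{XW}=1]$. Therefore
$$
\mu_{\rm MIA}=E\big[\,E[Y\mid X,W,R_{XW}=1]\;\big|\;X,R_{XW}=1\big]=E[Y\mid X,R_{XW}=1].\qquad∎
$$

### S2.3. Theorem 1, parts 1 and 2: Inclusion

*Proof.* Take a member of $\mathcal P$ for which $\mu_{\rm MAR}$ is correct. Proposition 1 gives
$$
Y\perp\!\!\!\perp R\mid X\cup W\qquad\text{and}\qquad Y\perp\!\!\!\perp R\mid X\cup W^+.
$$

If $V^-=\{Y\}$, the second statement implies MAR($V\cup W^+$) by (1). This contradiction proves part 1.

If $W=W^-$, the second statement reads $Y\perp\!\!\!\perp R\mid X$. Proposition 2 applies by the first statement, so
$$
\mu_{\rm MIA}=E[Y\mid X,R_{XW}=1]=E[Y\mid X].\qquad∎
$$

### S2.4. Theorem 1, part 3: Strictness

The example has three dependent variables, with all others independent.

*Proof.* **Step 1: Construction.** If $Y$ is incomplete, let $Z$ be any other incomplete variable and put $R^*:=R_Y$. If $Y$ is complete, take $Z\in X^-$ and put $R^*:=R_Z$. Such a choice exists outside the two excepted designs.

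Start with a law under which all members of $L\cup R$ are independent with full support, $Y$ is integrable, and the indicators are fair coins. Choose it so that there are fair signs $s=s(Y)$ and $t=t(Z)$ in $\{-1,1\}$, with $s$ nondecreasing. To do so, split each of the two ranges into two parts of mass $1/2$, using a threshold for $Y$.

Put $u:=2R^*-1$, $k:=|L^-|$ and $\varepsilon:=2^{-k-1}$. Let $p$ have density
$$
(1+st/2)(1+\varepsilon tu)
$$
relative to the starting law. Writing $u(r)$ for the value of $u$ under pattern $r$, we have under $p$
$$
E[t\mid Y]=s/2,\qquad p(R=r\mid L)=2^{-k}\{1+\varepsilon t\,u(r)\}. \tag{3}
$$

**Step 2: $\mu_{\rm MIA}$ is correct.** By (3), $Y\perp\!\!\!\perp R\mid X\cup W$. Moreover, $p(R_{XW}=1\mid L)$ is constant if $Y$ is incomplete, and is a function of $Z\in X$ otherwise. Hence $Y\perp\!\!\!\perp R_{XW}\mid X$, and Proposition 2 gives correctness.

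**Step 3: $\mu_{\rm MAR}$ is incorrect.** Compute $D:=\pi_{\mathbf 1}-\pi_{\rm MAR}$ from sum (d). Only patterns with $Z$ missing contribute. For these, $E[t\mid L_r]$ is $s/2$ if $Y$ is observed and $0$ otherwise. Thus
$$
D=2^{-k}\varepsilon\sum_{r:\,r_Z=0}u(r)\{E[t\mid L_r]-t\}
=\begin{cases}\varepsilon s/8,& Y\text{ incomplete},\\[2pt] \varepsilon(2t-s)/4,& Y\text{ complete}.\end{cases} \tag{4}
$$
Since $\pi_{\mathbf 1}=2^{-k}(1+\varepsilon t)>\varepsilon>|D|$, we have $\pi_{\rm MAR}>0$. Also $\Omega=\pi_{\mathbf 1}/(\pi_{\mathbf 1}-D)$.

The conditional mean $E[\Omega\mid X,Y]$ depends on $Y$ only through $s$, so it has the form $a(X)+b(X)s$. If $Z\in X$, then $b\ne0$ because $\Omega$ varies with $s$ at each fixed $t$. If $Z\in W$, then $Y$ is incomplete and $\Omega-1$ has the sign of $s$, so $b>0$.

Given $X$, the nondecreasing function $s(Y)$ takes both values, so $\operatorname{Cov}(s,Y\mid X)>0$. Consequently
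$$
\operatorname{Cov}(\Omega,Y\mid X)=b(X)\operatorname{Cov}(s,Y\mid X)\ne0.
$$
Thus $\mu_{\rm MAR}$ is incorrect by (2), and $p$ is not an edge case.

**Step 4: $p$ belongs to $\mathcal P$.** Assumptions A0(ii), A0(iii) and A1 follow from the construction and Step 3. We check the remaining requirements.

*MNAR.* The probability of $R(V)=\mathbf 0$ given $V\cup W^+$ is proportional to $1-\varepsilon t$ if $Z\in X$, and to $1-\varepsilon s/2$ if $Z\in W$. In each case it varies with a variable that is missing under that pattern. Hence MNAR($V\cup W^+$) holds.

*A0(i) and A2.* The law factorizes over the DAG $Y\leftarrow Z\to R^*$, with every other node isolated. Conditioning on isolated nodes changes nothing. The d-connections relevant to these assumptions are the following, and each is a dependence at every conditioning value:

- $Y$ and $Z$, because $E[t\mid Y]=s/2$;
- $Z$ and $R^*$, with or without conditioning on $Y$, because $E[u\mid Y,Z]=\varepsilon t$ and $t$ takes both values given $Y$;
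- $Y$ and $R^*$, without conditioning on $Z$, because $E[u\mid Y]=\varepsilon s/2$.

*A0(iv).* In (a), only the term for the event involving $R^*$ can vary. The terms of (b) and (c) are functions of $(s,t)$, so it suffices that each sum vary with both signs.

Sum (b) is $1-\pi_{\mathbf 1}+D$. By (4), its coefficient of $s$ is nonzero. Its coefficient of $t$ is $-2^{-k}\varepsilon$ or $(1/2-2^{-k})\varepsilon$. This vanishes only when $k=1$, in which case the sum has a single term.

Sum (c) is $-\log(1-D/\pi_{\mathbf 1})$, which varies with $s$ by (4). It also varies with $t$: in the first case of (4), $D$ stays fixed and nonzero while $\pi_{\mathbf 1}$ changes, and in the second, $D$ changes sign.

Finally, (d) imposes nothing because $D\ne0$. ∎

### S2.5. Recovering the original sufficient conditions

The proof of Theorem 1 is now complete. For comparison, we note that Proposition 1 also recovers Theorem 4 of [3], with the MNAR($L$) hypothesis stated in that paper's Supplement.

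**Corollary S1.** Under the hypotheses of Proposition 1, suppose that $W=W^-$ and $\mu_{\rm MAR}$ is correct. Put $R':=R(X\cup W)$ and $\overline W:=\{W_j\in W: W_j\perp\!\!\!\perp R'\mid X\}$. Then
$$
E[Y\mid X,W,R=\mathbf 1]=E[Y\mid X,W]=E[Y\mid X,\overline W].
$$
These equalities are conditions (C1-MIA) and (C2-MIA) of [3].

*Proof.* The first equality follows from Proposition 1 with $Q=X\cup W$.

For the second, we use weak transitivity of d-separation [11, Section 3.3]: if $A$ and $B$ are d-separated both by $C$ and by $C\cup\{N\}$, for a single further node $N$, then $C$ d-separates $N$ from $A$ or from $B$. By A0(i), every independence below is equivalent to a d-separation, and so may be checked member by member.

Let $C:=X\cup\overline W$ and $N\in W\setminus\overline W$. Proposition 1 gives $Y\perp\!\!\!\perp R'\mid C$ and $Y\perp\!\!\!\perp R'\mid C\cup\{N\}$. Hence $N\perp\!\!\!\perp Y\mid C$ or $N\perp\!\!\!\perp R'\mid C$. The latter, together with $\overline W\perp\!\!\!\perp R'\mid X$, would give $N\perp\!\!\!\perp R'\mid X$, contrary to $N\notin\overline W$. So the former holds for every such $N$, and $Y\perp\!\!\!\perp (W\setminus\overline W)\mid C$. ∎
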